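# Coordinatewise and signal-adaptive contraction of shrinkage priors in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with $p$ covariates, $s$ of them active, posteriors based on continuous shrinkage priors are known to contract at the Euclidean rate $\sqrt{s\log p/n}$. We determine how this error is distributed over the coordinates. For Gaussian covariates and $n\gtrsim s\log p$, the posterior recovers all coefficients to within $\sqrt{\log p/n}$, up to one common factor $1+O(s\log p/n)$. No minimum signal strength is assumed. The resulting supremum-norm rate $\sqrt{\log p/n}+s\log p/n$ is shown to be exact. For fixed designs we replace the Euclidean rate by an oracle rate, in which a strong coefficient costs $1/n$ and a weak one at most its own square. The results cover spike-and-slab, Dirichlet–Laplace, horseshoe and normal-gamma priors.

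*Keywords:* Continuous shrinkage; Contraction rate; Logistic regression; Oracle inequality; Supremum norm

## 1. Introduction

When a binary response is regressed on many predictors, the questions of interest usually concern individual coefficients. A Bayesian analysis encodes the belief that few coefficients matter through a point mass at zero or through a continuous density with a sharp peak and heavy tails. Examples of the second kind are the horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and Dirichlet–Laplace (Bhattacharya et al., 2015) priors. These never produce exact zeros, so selecting variables requires knowing the accuracy of each coordinate.

For linear regression, Castillo et al. (2015) obtained contraction rates under point-mass priors. Their supremum-norm result uses mutual coherence, which for random designs requires $n\gtrsim s^2\log p$. Song and Liang (2017) treated continuous priors. For logistic regression, Atchadé (2017) proved the Euclidean rate $\sqrt{s\log p/n}$ for point-mass priors. Wei and Ghosal (2020, Theorem 2.1) extended it to continuous priors by a proof that needs $n\gtrsim s^2\log p$. Further global rates are in Ray et al. (2020), Jeong and Ghosal (2021) and, for fractional posteriors, Mai (2024).

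The finer results known to us for the logistic model assume that every nonzero coefficient exceeds a large multiple of $\sqrt{\log p/n}$. Under this beta-min condition, Lee et al. (2025) proved selection consistency when $s^3\log p=o(n)$. Li and Lu (2026) proved selection consistency, a Bernstein–von Mises theorem and the rate $\sqrt{s/n}$ under conditions that include $s^2\log p=o(n)$. Both papers use point-mass priors. Sáenz and Sur (2026) described finite-dimensional posterior marginals when $p$ is proportional to $n$, a regime in which the posterior does not contract.

We strengthen the theorem of Wei and Ghosal in two ways, neither of which needs a beta-min condition. First, the Euclidean rate adapts to the signal, moving between their rate and $\sqrt{(s+\log p)/n}$. Second, and mainly, we prove simultaneous contraction of all coordinates under random designs with $n\gtrsim s\log p$, and show that the rate is exact. The posterior attains the supremum-norm rate $\sqrt{\log p/n}$ uniformly only when $s^2\log p\lesssim n$. Beyond that point, for Gaussian covariates, the whole excess error is a rescaling of the true vector.

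Section 2 states the results and Section 3 checks the conditions for four priors. Section 4 gives lower bounds and Section 5 concludes. The results of Section 2 are proved in the Appendix.

## 2. Contraction results in logistic regression

Let $X$ be an $n\times p$ matrix with rows $X_i^T$, and let $g(x)=\log(1+e^x)$. Given $X$, the responses $Z_i\in\{0,1\}$ are independent with success probabilities $g'(\eta_i)$, where $\eta_i=X_i^T\beta_*$. The support $\xi_*$ of $\beta_*$ has at most $s$ elements, with $s\ge1$ and $p\ge3$. Put
$$\lambda=\sqrt{\log p/n},\qquad \epsilon_n=\sqrt s\,\lambda,\qquad \Delta=\beta-\beta_*,\qquad r_i=Z_i-g'(\eta_i).$$
The log-likelihood $\ell(\beta)=\sum_i\{Z_iX_i^T\beta-g(X_i^T\beta)\}$ satisfies $\ell(\beta)-\ell(\beta_*)=U^T\Delta-K(\Delta)$, where
$$U=\sum_i r_iX_i,\qquad K(\Delta)=\sum_i\{g(\eta_i+X_i^T\Delta)-g(\eta_i)-g'(\eta_i)X_i^T\Delta\}.$$
The function $K$ is convex and $0\le K(\Delta)\le\|X\Delta\|_2^2/8$. Let $H_n=n^{-1}\sum_ig''(\eta_i)X_iX_i^T$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. We write $\beta_S$ for $\beta$ with the entries outside $S$ set to zero.

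Fix $A\ge2$ and $\mu>0$, and assume throughout that $n\le p^A$. Unless stated otherwise, constants depend only on $A$ and $\mu$. The prior is $\Pi=\pi^{\otimes p}$. The law $\pi$ may have an atom at zero, and has a density, also written $\pi$, elsewhere. For some $E\ge\|\beta_*\|_\infty+2$ we consider three conditions.

- **(P1)** There are $a\in[0,A\epsilon_n/p]$ and $\psi:\mathbb R\to[0,1]$ such that $\psi(t)\ge\min(1,|t|/\lambda)$ for $|t|>a$, and $\int\psi\,d\pi\le p^{-1-\mu}$.
- **(P2)** $\pi(t)\ge p^{-A}$ for $0<|t|\le E$.
- **(P3)** On $\lambda\le|t|\le E$, the density is continuously differentiable and $|t\pi'(t)|\le A\pi(t)$.

Take $\psi=1\{|t|>a\}$. Then (P1), (P2) and $n\le p^A$ are conditions (3) and (5) of Wei and Ghosal (2020) at the rate $\epsilon_n$, up to constants and the margin in $E$. Other choices of $\psi$ allow a much wider peak. Their conditions (4) and (6) are not needed. Condition (P3) is additional, and holds for the four families they consider.

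For the design we use restricted strong convexity, in the spirit of Negahban et al. (2012).

- **(D$_k$)** Each column of $X$ has squared norm at most $An$, and $K(\Delta)\ge n\|\Delta\|_2^2/A$ whenever $\|\Delta\|_1\le\sqrt k\|\Delta\|_2\le k\lambda$.

**Proposition 2.1.** *Let $k$ be a positive integer.*

*(a) Suppose $\|X\|_\infty\le1$, $n\ge k^2\log p$, and $v^TH_nv\ge\kappa\|v\|_2^2$ for all $\lceil k/\kappa\rceil$-sparse $v$. Then (D$_k$) holds with constant $4/\kappa$.*

*(b) Suppose the rows are i.i.d., with $\|X_1^Tv\|_{\psi_2}\le A\|v\|_2$ and $\mathrm E(X_1^Tv)^2\ge\|v\|_2^2/A$ for all $v$. Let $\|\beta_*\|_2\le A$ and $n\ge Ck\log p$. Then, with probability at least $1-C/p$, (D$_k$) holds with a constant depending only on $A$, and*
$$\|Xv\|_2\le C\sqrt n\,(\|v\|_2+\|v\|_1/\sqrt k)\quad\text{for all }v.\tag{1}$$

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Part (a) is the setting of Wei and Ghosal, with the weights evaluated at $\beta_*$ as their proof requires. The bound on $\|\beta_*\|_2$ in (b) is implicit in that setting, since $\kappa\|\beta_*\|_2^2\le\sup_xx^2g''(x)<1$.

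**Theorem 2.2.** *There are an integer $L$ and a constant $M$ with the following property. Assume (P1)–(P3), (D$_{Ls}$) and $n\ge Ms\log p$. Let $\xi_1=\{j:|\beta_{*j}|\ge L\lambda\}$, $s_1=|\xi_1|$ and*
$$R=s_1+\log p+n(pa)^2+\min_{\xi_1\subset S\subset\xi_*}\Big\{|S\setminus\xi_1|\log p+\|X\beta_{*,S^c}\|_2^2+n\|\beta_{*,S^c}\|_2^2\Big\}.$$
*Then $R\le\bar R:=(2+A^2)s\log p$. For $t\in[R,\bar R]$, the events*
$$B_n=\Big\{\sum_{j\notin\xi_1}\psi(\beta_j)>\frac{Mt}{\log p}\Big\},\qquad C_n=\Big\{\|\Delta\|_2^2>\frac{Mt}n\Big\}\cup\Big\{\|\Delta\|_1>M\sqrt{\frac{st}n}\Big\}$$
*satisfy*
$$\mathrm P^*\big(\Pi(B_n\cup C_n\mid Z,X)>Me^{-t}\big)\le M/p+2e^{-t/s_1},$$
*where the last term is zero if $s_1=0$. Without (P3), the same holds with $\xi_1$ replaced by the empty set.*

The choice $t=\bar R$, without (P3), gives the rate $\epsilon_n$ and the dimension bound of Wei and Ghosal. Now suppose that $pa\lesssim\lambda$, as in all examples of Section 3, and that (1) holds with $k=s$. Taking $S=\xi_1$ gives the squared contraction rate
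$$\frac{s_1+\log p}{n}+\sum_j\beta_{*j}^2\,1\{|\beta_{*j}|<L\lambda\}.\tag{2}$$
Bounds that separate strong and weak coefficients in this way are known for nonconvex penalized least squares (Zhang, 2010). Theorem 2.2 gives one for the whole posterior.

We say that a statement about $\beta$ holds *with high posterior probability* if the $\mathrm P^*$-expected posterior probability of its failure is at most $C/p$. For random designs the expectation includes $X$. The next theorem is the main result.

**Theorem 2.3.** *There is a constant $M$ such that, under (P1), (P2) and $n\ge Ms\log p$, the following statements hold with high posterior probability.*

*(a) Suppose the rows are i.i.d. $\mathrm N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/A,A]$, $\|\beta_*\|_2\le A$, and (P3) holds. Then there is a scalar $\vartheta=\vartheta(\beta)$ with*
$$\|\Sigma(\beta-\vartheta\beta_*)\|_\infty\le M\sqrt{\frac{\log p}n},\qquad|\vartheta-1|\le M\,\frac{s\log p}{n}.$$

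*(b) Suppose the rows are i.i.d., with independent entries of mean zero, variance one and sub-Gaussian norm at most $A$, and $\|\beta_*\|_2\le A$. Then $|\beta_j-\beta_{*j}|\le M(\lambda+|\beta_{*j}|\epsilon_n)$ for all $j$.*

*(c) For a fixed design satisfying (D$_{Ls}$), $\|H_n\Delta\|_\infty\le M(\lambda+\|X\|_\infty\epsilon_n^2)$.*

In the setting of Wei and Ghosal, the bound in (c) is $O(\lambda)$. Parts (a) and (b) have the following immediate consequence.

**Corollary 2.4.** *In case (a), suppose also that the absolute row sums of $\Sigma^{-1}$ are at most $A$. Then, with high posterior probability,*
$$|\beta_j-\beta_{*j}|\le AM\sqrt{\frac{\log p}{n}}+M|\beta_{*j}|\frac{s\log p}n\quad\text{for all }j.\tag{3}$$
*In this case and in case (b), if $n\ge4M^2s\log p$, then with high posterior probability*
$$\{j:|\beta_{*j}|>4AM\lambda\}\subset\{j:|\beta_j|>AM\lambda\}\subset\xi_*.$$

Thus thresholding keeps every sufficiently strong predictor and no null predictor, even when most of the $s$ signals are undetectable. The row-sum condition covers the independent and autoregressive covariances in the simulations of Wei and Ghosal.

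## 3. Examples of shrinkage priors

Fix $A_0\ge2$ and $\mu'>\mu$. In this section $E\le A_0$, $\log p\le n\le p^{A_0}$, and $p$ is large. Call a prior *admissible* if it satisfies (P1)–(P3) for a fixed $A$, with $pa=O(\lambda)$. None of the choices below uses $s$.

### 3.1. Spike-and-slab prior

Let $\pi=(1-w)\mathrm N(0,\sigma_0^2)+w\mathrm N(0,\sigma_1^2)$. The point-mass case $\sigma_0=0$ is allowed.

**Theorem 3.1.** *This prior is admissible if $p^{-A_0}\le w\le p^{-1-\mu'}$, $\sigma_0\le1/(p\sqrt n)$ and $1/A_0\le\sigma_1\le p^{A_0}$.*

**Proof.** With $a=\sqrt{2(1+\mu')}\,\lambda/p$ and $\psi=1\{|t|>a\}$, we have $\int\psi\,d\pi\le3p^{-1-\mu'}$. The slab gives (P2). Let $\phi$ be the standard normal density. For $\lambda\le|t|\le E$ we have $y=|t|/\sigma_0\ge p$, so
$$|t\pi'(t)|/\pi(t)\le E^2/\sigma_1^2+p^Ay^3\phi(y)/\lambda=O(1).$$
The second term is absent if $\sigma_0=0$. ∎

In the remaining examples we take $a=0$ and $\psi(t)=\min(1,|t|/\lambda)$.

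### 3.2. Dirichlet–Laplace prior

Let $\beta_j$ be double exponential with scale $y_j$, where $y_j$ is gamma with shape $\alpha$ and scale 2.

**Theorem 3.2.** *This prior is admissible if $p^{-A_0}\le\alpha\le p^{-1-\mu'}$.*

**Proof.** The mixing density is at most $C\alpha y^{\alpha-1}e^{-y/2}$. Hence $\int\psi\,d\pi\le\mathrm E\min(1,y_j/\lambda)\le C\alpha\log(e/\lambda)$, which gives (P1). A change of variable yields
$$\pi(t)=c_\alpha|t|^{\alpha-1}I(|t|),\qquad I(t)=\int_0^\infty w^{-\alpha}e^{-w-t/(2w)}dw,\qquad c_\alpha\asymp\alpha.$$
On $(0,E]$ the function $I$ is bounded away from zero, and $|tI'(t)|\le\Gamma(1-\alpha)$ because $xe^{-x}\le1$. This gives (P2) and (P3). ∎

### 3.3. Horseshoe prior

Let $\beta_j\sim\mathrm N(0,\alpha^2y_j^2)$, with $y_j$ standard half-Cauchy.

**Theorem 3.3.** *This prior is admissible if $p^{-A_0}\le\alpha\le p^{-1-\mu'}/\sqrt n$.*

This allows a global scale $p$ times larger than Theorem 3.3 of Wei and Ghosal does.

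**Proof.** We have $\pi(t)=\alpha^{-1}h(t/\alpha)$, where
$$h(y)=(2\pi^3)^{-1/2}\int_0^\infty\frac{e^{-w}}{w+y^2/2}\,dw.$$
Differentiation gives $|yh'(y)|\le2h(y)$, which is (P3). Also $c/(1+y^2)\le h(y)\le C/y^2$. The lower bound gives (P2). The upper bound gives $\int\psi\,d\pi\le C(\alpha/\lambda)\log(e\lambda/\alpha)$, hence (P1). ∎

### 3.4. Normal-gamma prior

Let $\beta_j\sim\mathrm N(0,y_j)$, where $y_j$ is gamma with shape $\alpha$ and a fixed rate $b$.

**Theorem 3.4.** *This prior is admissible if $p^{-A_0}\le\alpha\le p^{-1-\mu'}$.*

**Proof.** We have $\int\psi\,d\pi\le\mathrm E\min(1,\sqrt{y_j}/\lambda)\le C\alpha\log(e/\lambda)$. Moreover $\pi(t)=c_\alpha|t|^{2\alpha-1}I(t)$, with $c_\alpha\asymp\alpha$ and $I(t)=\int_0^\infty w^{-\alpha-1/2}e^{-w-bt^2/(2w)}dw$. On $(0,E]$ the function $I$ is bounded away from zero, and $|tI'(t)|\le2\Gamma(1/2-\alpha)$. ∎

## 4. Sharpness of the rates

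In this section the rows are i.i.d. $\mathrm N(0,I_p)$, and $s\le p^{1-\nu}$ for a fixed $\nu\in(0,1)$. We first show that the cost of weak signals in (2) is unavoidable at every $\beta_*$, apart from the constant in the threshold.

**Theorem 4.1.** *Let $\hat\beta$ be a possibly randomized estimator that is equivariant under permutations of the predictors, such as a posterior draw. For $p\ge p_0(\nu)$ and every $s$-sparse $\beta_*$,*
$$\mathrm E^*\|\hat\beta-\beta_*\|_2^2\ge\frac19\sum_j\beta_{*j}^2\,1\{|\beta_{*j}|\le\sqrt\nu\,\lambda\}.$$

**Proof.** Call the left side $\mathcal R$. Fix $j$ with $0<b:=|\beta_{*j}|\le\sqrt\nu\lambda$. The probability $q=\mathrm P^*(|\hat\beta_l|\ge b/2)$ is the same for all $l\notin\xi_*$, so $\mathcal R\ge(p-s)qb^2/4$.

If $\mathrm P^*(|\hat\beta_j|\ge b/2)<1/2$, then $\mathrm E^*(\hat\beta_j-\beta_{*j})^2\ge b^2/8$. Otherwise, let $\mathrm P'$ be the law obtained by exchanging entries $j$ and $l$ of $\beta_*$. Then $\mathrm P'(|\hat\beta_l|\ge b/2)\ge1/2$ and $\mathrm{KL}(\mathrm P',\mathrm P^*)\le nb^2/4$. The data processing inequality gives $\frac12\log(1/q)\le\frac\nu4\log p+\log2$. Hence $q\ge p^{-\nu/2}/4$, and $\mathcal R\ge sb^2$ for large $p$.

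In both cases $b^2\le8\mathrm E^*(\hat\beta_j-\beta_{*j})^2+\mathcal R/s$. Sum over $j$. ∎

The first term of (3) is necessary for any procedure, by Fano's inequality applied to $c\lambda e_1,\dots,c\lambda e_p$. The next theorem shows that the second term is attained for every prior in our class. Let $G\sim\mathrm N(0,1)$ and $\omega(y)=\mathrm Eg''(\sqrt yG)$. For rows with law $\mathrm N(0,\Sigma)$, Gaussian integration by parts gives
$$J(\beta):=\mathrm E[X_1g'(X_1^T\beta)]=\omega(\beta^T\Sigma\beta)\,\Sigma\beta.\tag{4}$$
It also gives $\omega'(y)=\frac12\mathrm Eg^{(4)}(\sqrt yG)$, so $\omega$ is Lipschitz.

**Theorem 4.2.** *Assume (P1)–(P3), $s\to\infty$ and $\epsilon_n\to0$. For a sufficiently small fixed $\gamma=\gamma(\nu)>0$, let*
$$\beta_*=e_1+\gamma\lambda\sum_{j=2}^se_j,\qquad W=(s-1)\gamma^2\lambda^2,\qquad c_*=-\frac{\mathrm E[Gg'''(G)]}{2\mathrm E[G^2g''(G)]}>0.$$
*Then there is a constant $M$ such that, for every $\delta>0$,*
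$$\mathrm E^*\Pi\big(|\beta_1-1+c_*W|>\delta W+M\lambda\mid Z,X\big)\to0.$$

When $s^2\log p\gg n$, the posterior of $\beta_1$ is therefore displaced by a fixed multiple of $s\log p/n$. The mechanism is the classical attenuation caused by omitted covariates (Gail et al., 1984). Here the posterior itself omits the weak predictors.

**Proof.** *Step 1: the weak predictors are omitted.* Let $\mathrm P_T$ be the law when the weak coefficients sit on a set $T\subset\{2,\dots,p\}$ of size $s-1$. Let $\bar{\mathrm P}$ be the uniform mixture of these laws, and $\mathrm P_0$ the law under $e_1$.

Put $d(x,u)=g'(x+u)-g'(x)$. For one observation, the $\mathrm P_0$-expectation of the product of the likelihood ratios of $\mathrm P_T$ and $\mathrm P_{T'}$ is
$$1+\mathrm E\{d(G,u)d(G,u')/g''(G)\}.$$
Here $(u,u')$ is centered Gaussian and independent of $G$, with variances $W$ and correlation $\varrho=|T\cap T'|/(s-1)$. For fixed $x$, Taylor's formula gives $|\mathrm Ed(x,u)|\le CW$. The Hermite expansion bounds the covariance of $d(x,u)$ and $d(x,u')$ by $\varrho\operatorname{Var}d(x,u)\le\varrho W$. Since $\mathrm E\{1/g''(G)\}<\infty$,
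$$\mathrm E_0(d\bar{\mathrm P}/d\mathrm P_0)^2\le e^{CnW^2}\,\mathrm E\,p^{C\gamma^2|T\cap T'|}\le\exp\Big(CnW^2+\frac{s^2p^{C\gamma^2}}{p-1}\Big).$$
The last step uses $\mathrm P(T''\subset T')\le\{s/(p-1)\}^{|T''|}$ for each $T''\subset T$. If $C\gamma^2\le\nu$, the bound is $e^{o(s\log p)}$.

Let $B=\{\sum_j\psi(\beta_j)>\delta s\}$ and $Y=\int_Be^{\ell(\beta)-\ell(e_1)}d\Pi$. By (P1), $\int p^{\mu\sum_j\psi(\beta_j)}d\Pi\le(1+1/p)^p\le e$. Thus $\mathrm E_0Y=\Pi(B)\le ep^{-\mu\delta s}$. The variable $Y$ has the same law under every $\mathrm P_T$, so the Cauchy–Schwarz inequality gives
$$\mathrm E^*\sqrt Y=\bar{\mathrm E}\sqrt Y\le\exp\{-(\mu\delta/2-o(1))s\log p\}.$$

For the denominator, consider the set where $|\beta_1-1|\le\lambda$ and $\sum_{j\ge2}\psi(\beta_j)<1$. Its prior mass is at least $cp^{-2A}$. On it, for large $p$, $\|\beta-e_1\|_\infty\le\lambda$ and $\|\beta-e_1\|_1\le2\lambda+pa=o(s\lambda)$. By (4) and Lemma A.2, with probability tending to one, $\nabla\ell(e_1)/n$ has first entry $O(\lambda+W)$ and all other entries $O(\lambda)$. Together with (1), this gives $\ell(\beta)-\ell(e_1)\ge-o(s\log p)$ on the set. Hence $\int e^{\ell(\beta)-\ell(e_1)}d\Pi\ge e^{-o(s\log p)}$, and $\Pi(B\mid Z,X)\to0$ in probability.

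*Step 2: the bias.* By Theorem 2.3(a), we may assume $|\beta_1-1|\le C(\lambda+\epsilon_n^2)$ and $|\beta_j|\le C\lambda$ for $j\ge2$. Outside $B$ we then have, for large $n$,
$$\|\beta-e_1\|_1\le C\delta s\lambda,\qquad\sum_{j\ge2}\beta_j^2\le C\delta\epsilon_n^2.$$
Lemma A.1, and Lemma A.2 centered at $e_1$, give $J_1(\beta)-J_1(\beta_*)=O(\lambda+\delta\epsilon_n^2)$. By (4),
$$\beta_1\omega(\beta_1^2)=\omega(1+W)+O(\lambda+\delta\epsilon_n^2).$$
The derivative of $y\omega(y^2)=\mathrm E[Gg'(yG)]$ at 1 is $\mathrm E[G^2g''(G)]$. Also $\omega'(1)=\frac12\mathrm E[Gg'''(G)]$, which is negative because $xg'''(x)<0$ for $x\neq0$. Expanding both sides gives $\beta_1-1=-c_*W+O(\lambda+\delta\epsilon_n^2)$. Since $W\asymp\epsilon_n^2$ and $\delta$ is arbitrary, the claim follows. ∎

## 5. Conclusion

For Gaussian covariates, the posterior error under a shrinkage prior consists of a coordinatewise term of order $\sqrt{\log p/n}$ and a common relative error of order $s\log p/n$. Both terms are needed, and the description holds for $n\gtrsim s\log p$. In Euclidean norm, only weak coefficients pay a logarithm each.

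The results assume deterministic hyperparameters and, for random designs, bounded $\|\beta_*\|_2$. We have not tried to replace $\log p$ by $\log(p/s)$, which matters only when $s=p^{1-o(1)}$. We do not know whether the relative error $\epsilon_n$ in Theorem 2.3(b) is sharp for non-Gaussian covariates.

## Appendix. Proofs of the results in Section 2

We repeatedly use $|g'''|\le g''\le1/4$, the self-concordance property exploited by Bach (2010). We also use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). It states that, for independent signs $\sigma_i$, 1-Lipschitz maps $\varphi_i$ vanishing at zero, a bounded set $T\subset\mathbb R^n$ and a convex increasing $\Phi\ge0$,
$$\mathrm E\Phi\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le\mathrm E\Phi\Big(\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|\Big).$$

### A.1. Proof of Proposition 2.1

Integrating $g''(\eta+u)\ge e^{-|u|}g''(\eta)$ twice gives
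$$K(\Delta)\ge e^{-1}\sum_ig''(\eta_i)\min\{(X_i^T\Delta)^2,1\}.\tag{5}$$

(a) Here $|X_i^T\Delta|\le k\lambda\le1$, so $K(\Delta)\ge n\Delta^TH_n\Delta/e$. We use Maurey's sampling argument, as in Oliveira (2016). Let $V$ be the average of $\lceil k/\kappa\rceil$ independent vectors, each equal to $\|\Delta\|_1\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$. Then
$$\kappa\|\Delta\|_2^2\le\mathrm EV^TH_nV\le\Delta^TH_n\Delta+\frac{\kappa\|\Delta\|_1^2}{4k}\le\Delta^TH_n\Delta+\frac\kappa4\|\Delta\|_2^2.$$
The claim follows because $3/(4e)>1/4$.

(b) For $\|\Delta\|_2\le1$ and $v=\Delta/\|\Delta\|_2$, (5) gives $K(\Delta)\ge e^{-1}\|\Delta\|_2^2\sum_ig''(\eta_i)\min\{(X_i^Tv)^2,1\}$. Each summand has mean at least $c>0$, by the Paley–Zygmund inequality for $(X_i^Tv)^2$ and Markov's inequality for $\eta_i^2$.

Consider the largest deviation of this sum from its mean over unit vectors with $\|v\|_1\le\sqrt k$. By symmetrization and contraction, its expectation is at most $C\sqrt k\,\mathrm E\|\sum_i\sigma_iX_i\|_\infty\le C\sqrt{kn\log p}$. By the bounded differences inequality, the sum exceeds $cn/2$ uniformly with probability at least $1-e^{-c'n}$.

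Bernstein's inequality on a $1/2$-net of size at most $(5p)^k$ gives $\|Xv\|_2\le C\sqrt n\|v\|_2$ for all $k$-sparse $v$. This includes the column bound. Splitting a general $v$ into blocks of $k$ entries of decreasing magnitude gives (1). ∎

### A.2. Proof of Theorem 2.2

The argument compares prior masses rather than bounding them separately, an idea that goes back to Ghosal et al. (2000). Taking $S=\xi_*$ shows $R\le\bar R$. Now let $S$ attain the minimum in $R$, and put
$$x=n\|\Delta\|_2^2,\qquad N=\sum_{j\notin S}\psi(\beta_j),\qquad T=\{j\notin S:|\beta_j|>\max(a,\lambda)\}.$$
By (P1),
$$\int p^{\mu N}d\Pi\le e,\qquad|T|\le N,\qquad\sum_{j\notin S\cup T}|\beta_j|\le\lambda N+pa.\tag{6}$$
Each of $|S|$, $n\lambda^2$, $n(pa)^2$ and $n\lambda pa$ is at most $t$. We shall choose a small $\theta\in(0,1)$, then $L$, then $M$. Constants written $C$ do not depend on these choices.

*Step 1: the score.* Let $\Omega$ be the event that
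$$\|U\|_\infty\le\sqrt A\,n\lambda,\qquad\|U_{\xi_1}\|_2^2\le Ant,\qquad|U^T\beta_{*,S^c}|\le t.$$
By Hoeffding's inequality, the first and third conditions fail with probability at most $2/p$ each. Hoeffding's lemma gives $\mathrm E^*e^{U_j^2/(An)}\le\sqrt2$. By Jensen's inequality, the second condition therefore fails with probability at most $\sqrt2e^{-t/s_1}$. We work on $\Omega$, where $\|U_S\|_2^2\le2Ant$.

*Step 2: the denominator.* Let $h=n^{-1/2}$, $m_j=h\inf_{|y-\beta_{*j}|\le h,\,y\ne0}\pi(y)$ and $m=\prod_{j\in S}m_j$. By (P2), $m_j\ge p^{-2A}$.

The event $\{N<1\}$ has prior probability at least $1-p^{-\mu}$, and on it $\|\beta_{S^c}\|_1\le\lambda+pa$. Fix such a $\beta_{S^c}$, and average over $\Delta_S$ uniform on $[-h,h]^S$. The average of $U^T\Delta$ is at least $-Ct$. The average of $\|X\Delta\|_2^2$ is at most $A|S|+2An(\lambda+pa)^2+2t\le Ct$. Jensen's inequality gives
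$$\int e^{\ell(\beta)-\ell(\beta_*)}d\Pi\ge me^{-C_0t}.\tag{7}$$

Call a set *negligible* if its posterior probability is at most $e^{-t}$. The likelihood ratio has mean one. So, by Markov's inequality, a fixed set of prior mass at most $me^{-(C_0+2)t}$ is negligible on $\Omega$, outside an event of probability $e^{-t}\le1/p$.

*Step 3: the prior on the signals.* We claim that, if $L$ is large in terms of $\theta$ and $L\lambda\le1$, then
$$\int e^{-\theta n\|\Delta_S\|_2^2}d\Pi\le me^{C_\theta t},\tag{8}$$
with $C_\theta$ independent of $L$.

For $j\in S\setminus\xi_1$, the $j$th factor is at most $1\le p^{2A}m_j$. For $j\in\xi_1$, the region $|y-\beta_{*j}|>L\lambda/2$ contributes at most $p^{-\theta L^2/4}\le m_j$. On the remaining interval, (P3) gives $|(\log\pi)'|\le A\sqrt n$, so
$$\pi(y)\le h^{-1}m_j\exp\{A(1+|y-\beta_{*j}|/h)\}.$$
That interval therefore contributes at most a constant, depending on $\theta$, times $m_j$. Multiplying the factors proves (8). This is the only use of (P3).

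*Step 4: the effective dimension.* By (6), $\Pi(N>Cs)\le ep^{-\mu Cs}$. Since $m\ge p^{-2As}$ and $t\le\bar R$, this set is negligible for large $C$. By (6), (8) and prior independence,
$$\Pi(\mu N\log p\ge\theta x+C_1t)\le e\,me^{(C_\theta-C_1)t}.$$
This set is also negligible for a large $C_1=C_1(\theta)\ge1$. We may therefore assume
$$N\le Cs,\qquad\mu N\log p\le\theta x+C_1t.\tag{9}$$

*Step 5: large errors.* Suppose (9) holds and $x>M_0t$, with $M_0\ge C_1/\theta$. Then $t\le\theta x$ and $N\log p\le2\theta x/\mu$. By (6),
$$\|\Delta\|_1\le\sqrt{s+N}\,\|\Delta\|_2+\lambda N+pa\le C\sqrt s\,\|\Delta\|_2.\tag{10}$$
Also $\|\beta_T\|_2\le\|\Delta\|_2+\sqrt{t/n}\le2\|\Delta\|_2$. Hence
$$U^T\Delta\le\sqrt{2Atx}+\sqrt A\,n\lambda\big(2\sqrt N\|\Delta\|_2+\lambda N+pa\big)+t\le C\sqrt\theta\,x.$$
Fix $\theta$ so that $C\sqrt\theta+2\theta\le1/A$. Let $k=Ls$, with $L$ so large that (10) implies $\|\Delta\|_1\le\sqrt k\|\Delta\|_2$.

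If $\|\Delta\|_2\le\sqrt k\lambda$, then (D$_k$) gives $\ell(\beta)-\ell(\beta_*)\le-2\theta x\le-\theta x-\theta M_0t$. By (7) and (8), this region is negligible for large $M_0$.

If $\|\Delta\|_2>\sqrt k\lambda$, convexity gives $K(\Delta)\ge n\sqrt k\lambda\|\Delta\|_2/A$. By (10), $U^T\Delta\le Cn\sqrt s\lambda\|\Delta\|_2$. For large $L$ it follows that $\ell(\beta)-\ell(\beta_*)\le-Ls\log p/(2A)$, and (7) makes this region negligible.

Thus (9) and $x\le M_0t$ hold outside four negligible sets. There $N\lesssim t/\log p$, and $|S\setminus\xi_1|\le t/\log p$ by the definition of $R$. This gives the bound defining $B_n$. The first inequality in (10) holds for every $\beta$, and gives $\|\Delta\|_1\lesssim\sqrt{st/n}$. ∎

### A.3. Proof of Theorem 2.3

The first lemma says that a posterior draw satisfies a constraint like that of the Dantzig selector (Candès and Tao, 2007).

**Lemma A.1.** *Assume (P2), $\lambda\le1/2$ and the column bound in (D$_k$). For every $Z$,*
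$$\Pi\big(\|\beta\|_\infty\le E-1,\ \|\nabla\ell(\beta)\|_\infty>(2A+2)n\lambda\mid Z,X\big)\le1/p.$$

**Proof.** Condition on all coordinates but the $j$th. Let $B$ be the set of $\beta_j\in[-E+1,E-1]$ with $|\partial_j\ell|>(2A+2)n\lambda$. From any point of $B$, moving uphill by a distance in $[\lambda,2\lambda]$ increases $\ell$ by at least $(3A/2+2)\log p$. The interval so reached has prior mass at least $\lambda p^{-A}\ge p^{-3A/2}$. Therefore
$$\int e^\ell d\pi\ge p^2\sup_Be^\ell\ge p^2\int_Be^\ell d\pi.$$
Take a union bound over $j$. ∎

**Proof of (c).** Apply Theorem 2.2 with $t=\bar R$. By (7), $\ell(\beta)-\ell(\beta_*)\ge-Cs\log p$ with high posterior probability. Also $|U^T\Delta|\le\|U\|_\infty\|\Delta\|_1\le Cs\log p$. Hence $K(\Delta)\le Cs\log p$. Taylor's formula with integral remainder and $|g'''|\le g''$ give
$$\|U-\nabla\ell(\beta)-nH_n\Delta\|_\infty\le\|X\|_\infty K(\Delta).$$
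Lemma A.1 completes the proof. ∎

From now on the design is as in (a) or (b). Taking $M$ large makes $\epsilon_n$ as small as needed. By Proposition 2.1(b), we may assume (1) with $k=s$. Theorem 2.2, applied conditionally on $X$, and Lemma A.1 show that with high posterior probability
$$\|\Delta\|_2\le C\epsilon_n,\quad\|\Delta\|_1\le Cs\lambda,\quad\|X\Delta\|_2\le C\sqrt n\epsilon_n,\quad\|U\|_\infty+\|\nabla\ell(\beta)\|_\infty\le Cn\lambda.\tag{11}$$

**Lemma A.2.** *Let $y_i=y(X_i,Z_i)$ have sub-Gaussian norm at most $C$. Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$. For fixed $\beta^\circ$ and $r\ge0$, with probability at least $1-Cp^{-2}$,*
$$\sup_{\|\beta-\beta^\circ\|_1\le r}\Big|\frac1n\sum_iy_i\varphi(X_i^T\beta)-\mathrm E\,y_1\varphi(X_1^T\beta)\Big|\le C\lambda(1+r).$$

**Proof.** At $\beta^\circ$ this is a sub-Gaussian tail bound. For the increments, symmetrize and apply contraction to the maps $w\mapsto y_i\{\varphi(X_i^T\beta^\circ+w/y_i)-\varphi(X_i^T\beta^\circ)\}$, taken as zero when $y_i=0$. With $q=2\log p$, the $L^q$ norm of the supremum of the centered increments is at most
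$$Cr\,\Big\|\max_j\Big|\frac1n\sum_i\sigma_iy_iX_{ij}\Big|\Big\|_{L^q}\le Crp^{1/q}\big(\sqrt{q/n}+q/n\big)\le Cr\lambda,$$
because $y_iX_{ij}$ is subexponential. Apply Markov's inequality. ∎

The next lemma controls the overall scale of $\beta$.

**Lemma A.3.** *In case (a), let $\Theta(\beta)=n^{-1}\sum_i\{r_ig'(X_i^T\beta)+g''(X_i^T\beta)\}$. With high posterior probability,*
$$\|\Sigma\Delta\|_\infty+|\Theta(\beta)-\Theta(\beta_*)|\le C(\lambda+\epsilon_n^2).$$

**Proof.** Define $V=V(\beta)$ by $V_j=\operatorname{sign}(\beta_j)(|\beta_j|-\lambda)_+$. Under (1) and (11), $V$ has at most $Cs$ nonzero entries, $\|V-\beta_*\|_1\le Cs\lambda$ and $\|XV\|_2^2\le Cn$.

The maps $\Psi_\pm(\beta)=\beta\pm\lambda V(\beta)$ are coordinatewise increasing bijections. In each coordinate they fix $[-\lambda,\lambda]$ pointwise and have slope $1\pm\lambda$ elsewhere. By (P3), on (11) the Jacobian times the ratio of prior densities is at least $e^{-Cs\lambda}$.

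Let $B_\pm$ be the set where (11) holds and $\pm V^T\nabla\ell(\beta)>D(n\lambda+s)$. On $B_\pm$,
$$\ell(\Psi_\pm(\beta))-\ell(\beta)\ge D(\log p+s\lambda)-C\log p.$$
For large $D$, a change of variables gives $1\ge\Pi(\Psi_\pm(B_\pm)\mid Z,X)\ge p\,\Pi(B_\pm\mid Z,X)$. Thus, with high posterior probability,
$$|\beta_*^T\nabla\ell(\beta)|\le|V^T\nabla\ell(\beta)|+\|V-\beta_*\|_1\|\nabla\ell(\beta)\|_\infty\le Cn(\lambda+\epsilon_n^2).$$

For fixed $\beta$, the mean of $\nabla\ell(\beta)/n$ is $J(\beta_*)-J(\beta)$. Apply Lemma A.2 with $\beta^\circ=\beta_*$ and $r=Cs\lambda$. Use $y_i=X_{ij}$ and $y_i=\eta_i$ with $\varphi=g'$, and their products with $Z_i$ with $\varphi=1$. This gives
$$\|J(\beta)-J(\beta_*)\|_\infty+|\beta_*^T\{J(\beta)-J(\beta_*)\}|\le C(\lambda+\epsilon_n^2).\tag{12}$$

Put $b=\Sigma\beta_*$ and $\sigma^2=\beta_*^T\Sigma\beta_*$. Taylor's formula and Gaussian regression of $X_1^T\Delta$ on $\eta_1$ give
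$$\beta_*^T\{J(\beta)-J(\beta_*)\}=\mathrm E[G^2g''(\sigma G)]\,b^T\Delta+O(\epsilon_n^2).$$
The coefficient is bounded away from zero, so $b^T\Delta=O(\lambda+\epsilon_n^2)$. The same bound then holds for $\beta^T\Sigma\beta-\sigma^2=2b^T\Delta+\Delta^T\Sigma\Delta$, and hence for $\omega(\beta^T\Sigma\beta)-\omega(\sigma^2)$. By (4),
$$J(\beta)-J(\beta_*)=\omega(\beta^T\Sigma\beta)\,\Sigma\Delta+\{\omega(\beta^T\Sigma\beta)-\omega(\sigma^2)\}\,b.$$
Since $\omega$ is bounded away from zero on bounded sets, (12) gives the bound on $\Sigma\Delta$. Finally, $\mathrm E\Theta(\beta)=\omega(\beta^T\Sigma\beta)$ for fixed $\beta$, so Lemma A.2 gives the bound on $\Theta$. ∎

The last lemma is the main step. It leaves out one direction of the design, as in the leave-one-out analyses of Sur and Candès (2019) and Sáenz and Sur (2026). The added observation is that, on a thin slice of the parameter space, the posterior depends only weakly on the omitted direction, whatever the prior.

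**Lemma A.4.** *There is $c_0>0$ with the following property. In case (a), fix at most $p$ vectors $v$, each 2-sparse, with $v^T\Sigma v=1$ and $|v^T\Sigma\beta_*|\le c_0$. With high posterior probability, all of them satisfy*
$$|v^T\Sigma\Delta|\le C(\lambda+|v^T\Sigma\beta_*|\,\epsilon_n^2).$$
*In case (b), with high posterior probability, $|\Delta_j|\le C(\lambda+|\beta_{*j}|\epsilon_n)$ for all $j$.*

**Proof.** In case (b), take $\Sigma=I$ and $v=e_j$. In both cases put
$$\zeta=Xv,\qquad X^\circ=X-\zeta v^T\Sigma,\qquad\rho=v^T\Sigma\beta_*,\qquad u=u(\beta)=X^\circ\Delta.$$
Then $\zeta$ is independent of $X^\circ$, $\eta=X^\circ\beta_*+\rho\zeta$, and $X\Delta=u+(v^T\Sigma\Delta)\zeta$. Outside an event of probability $Ce^{-cn}$,
$$\|\zeta\|_2^2\le2n,\qquad\sum_i\zeta_i^2g''(|\eta_i|+|\zeta_i|)\ge cn.\tag{13}$$
The first bound is Bernstein's inequality. The second is Hoeffding's: the summands are bounded, and their mean is bounded below as in Section A.1.

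*Step 1: the conditional law of $\zeta$.* Let $\mathcal F=\sigma(X^\circ,Z)$. Given $\mathcal F$, the $\zeta_i$ are independent. The law of $\zeta_i$ is its original law tilted by the $i$th likelihood factor, whose logarithm is $|\rho|$-Lipschitz in $\zeta_i$. The density of the tilted law with respect to the original one is therefore at most $Ce^{C|x|}$ at $x$. Consequently, if $|\varphi(x)|\le w(1+|x|)$, then the conditionally centered variable $\varphi(\zeta_i)-\mathrm E\{\varphi(\zeta_i)\mid\mathcal F\}$ is conditionally sub-Gaussian with parameter $Cw$.

*Step 2: slices.* For $\tau\in n^{-1}\mathbb Z\cap[-1,1]$, define the $\mathcal F$-measurable set
$$I_\tau=\{\beta:|v^T\Sigma\Delta-\tau|\le1/n,\ \|u(\beta)\|_2\le C\sqrt n\epsilon_n\}.$$
Under (13), these sets cover (11). Fix $\tau$, and put $w_i=\eta_i+\tau\zeta_i=(X^\circ\beta_*)_i+(\rho+\tau)\zeta_i$. For $\beta\in I_\tau$ let
$$f_i=g'(w_i+u_i)-g'(w_i),\qquad d_i=g''(w_i+u_i)-g''(w_i).$$
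Both are at most $|u_i|$ in absolute value, and $\partial f_i/\partial\zeta_i=(\rho+\tau)d_i$. Define $Q(\beta)=\sum_i(\zeta_if_i-q_i)$, where
$$q_i=\rho r_if_i+(\rho+\tau)d_i\ \text{ in case (a)},\qquad q_i=\mathrm E(\zeta_if_i\mid\mathcal F)\ \text{ in case (b)}.$$
In case (a), the conditional log-density of $\zeta_i$ has derivative $-\zeta_i+\rho r_i$. Integration by parts then shows that $\zeta_if_i-q_i$ has conditional mean zero, as it does in case (b). By Step 1, for each fixed $\beta\in I_\tau$, the variable $Q(\beta)$ is conditionally sub-Gaussian with parameter $C\sqrt n\epsilon_n$.

*Step 3: from fixed $\beta$ to a posterior draw.* Put $\Lambda(\beta)=\sum_i\{Z_iu_i-g(w_i+u_i)+g(w_i)\}$. Under (13), for $\beta\in I_\tau$,
$$|\ell(\beta)-\ell(\beta_*+\tau v)-\Lambda(\beta)|\le\|\zeta\|_1/n\le2.$$
The $i$th term of $\Lambda$ is $|\rho+\tau||u_i|$-Lipschitz in $\zeta_i$. So $F(\beta)=\Lambda(\beta)-\mathrm E\{\Lambda(\beta)\mid\mathcal F\}$ is conditionally sub-Gaussian with parameter $C|\rho+\tau|\sqrt n\epsilon_n$.

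We may assume $\Pi(I_\tau)>0$. Let $\Pi_\tau$ be the probability measure on $I_\tau$ proportional to $e^{\mathrm E(\Lambda\mid\mathcal F)}d\Pi$. It is $\mathcal F$-measurable. By Jensen's inequality, $\bar F=\int F\,d\Pi_\tau$ obeys the same sub-Gaussian bound as $F$, and $\int e^Fd\Pi_\tau\ge e^{\bar F}$. Restricting the posterior denominator to $I_\tau$, we obtain under (13)
$$\Pi(I_\tau\cap\{|Q|>y\}\mid Z,X)\le e^4\int1\{|Q|>y\}\,e^{F-\bar F}\,d\Pi_\tau.$$
By Fubini's theorem and the Cauchy–Schwarz inequality, the conditional expectation of the right side is at most
$$C\exp\Big\{-\frac{cy^2}{n\epsilon_n^2}+C(\rho+\tau)^2n\epsilon_n^2\Big\}.$$
Take $y=C'n(|\rho+\tau|\epsilon_n^2+\lambda\epsilon_n)$ with $C'$ large. The bound is then at most $Cp^{-A-2}$. There are at most $3p^A$ slices and $p$ vectors. Hence, with high posterior probability, for every $v$ and every slice containing $\beta$,
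$$|Q(\beta)|\le Cn\{(|\rho|+|\tau|)\epsilon_n^2+\lambda\}.\tag{14}$$

*Step 4: the score equation.* For $\beta\in I_\tau$ satisfying (11),
$$\sum_i\zeta_i\{g'(\eta_i+\tau\zeta_i)-g'(\eta_i)\}+\sum_i\zeta_if_i=v^T\{U-\nabla\ell(\beta)\}+O(1)=O(n\lambda).$$
All terms of the first sum have the sign of $\tau$. By (13), that sum has absolute value at least $cn|\tau|$. With (14), this gives
$$c|\tau|\le C\lambda+C(|\rho|+|\tau|)\epsilon_n^2+\Big|\frac1n\sum_iq_i\Big|.\tag{15}$$

In case (a), $\sum_iq_i=\rho\sum_i(r_if_i+d_i)+\tau\sum_id_i$. We have $|\sum_id_i|\le\|u\|_1\le Cn\epsilon_n$, and
$$\sum_i(r_if_i+d_i)=n\{\Theta(\beta)-\Theta(\beta_*)\}+O(1+n|\tau|).$$
By Lemma A.3, (15) becomes $c|\tau|\le C\lambda+C|\rho|\epsilon_n^2+C(|\rho|+\epsilon_n)|\tau|$. For small $c_0$ and $\epsilon_n$, the last term is absorbed on the left.

In case (b), the untilted mean of $\zeta_i$ is zero, so Step 1 gives $|\mathrm E(\zeta_i\mid\mathcal F)|\le C|\rho|$. Also $f_i$ differs from its value at $\zeta_i=0$ by at most $|\rho+\tau||u_i||\zeta_i|$. Hence $|q_i|\le C(|\rho|+|\tau|)|u_i|$, and (15) gives $|\tau|\le C(\lambda+|\rho|\epsilon_n)$.

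In both cases $|v^T\Sigma\Delta-\tau|\le1/n\le\lambda$, which finishes the proof. ∎

**Proof of (a) and (b).** Part (b) is contained in Lemma A.4. For (a), put $b=\Sigma\beta_*$. If $b=0$, apply Lemma A.4 to the normalized coordinate vectors and take $\vartheta=1$.

Otherwise, choose $l$ with $|b_l|=\|b\|_\infty$. For $j\ne l$, the vector $e_j-(b_j/b_l)e_l$ is orthogonal to $b$, and its $\Sigma$-norm lies in $[A^{-1/2},\sqrt{2A}]$. Lemma A.4 gives
$$|(\Sigma\Delta)_j-(b_j/b_l)(\Sigma\Delta)_l|\le C\lambda\quad\text{for all }j.$$
Moreover $|(\Sigma\Delta)_l|\le C(\lambda+|b_l|\epsilon_n^2)$. This follows from Lemma A.4 if $|b_l|\le c_0\sqrt{\Sigma_{ll}}$, and from Lemma A.3 otherwise. We can therefore choose $\vartheta$ with $|\vartheta-1|\le C\epsilon_n^2$ and $|(\Sigma\Delta)_l-(\vartheta-1)b_l|\le C\lambda$. Since $|b_j/b_l|\le1$,
$$\|\Sigma(\beta-\vartheta\beta_*)\|_\infty=\|\Sigma\Delta-(\vartheta-1)b\|_\infty\le C\lambda.\qquad∎$$
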